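# Vertex Selection by the Conic Search Direction in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

One of the interior search directions compared by Gonzaga in 1987 comes from minimizing a conic (linear fractional) function exactly over a ball. It uses neither a lower bound nor a penalty parameter. We ask which optimal solution it finds when there are many.

Assume that the feasible set is bounded and has a positive point, and that at least three variables vanish on the whole optimal set. For every fixed step length up to the full step, and from every interior start, the iterates converge to the analytic center of a face of the optimal set. From almost every start this face is a vertex. The method thus differs from standard interior methods, which end in the relative interior of the optimal set. For sufficiently short steps the limit minimizes $\sum_i x_i/x_i^0$ among the optimal solutions, where $x^0$ is the starting point.

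## 1 Introduction

This paper determines the limits of the algorithm defined by the conic direction of Gonzaga [7, Section 3.2]. He computed this direction and showed that it combines the projected cost $c_p$ with the centering vector $e_p$, like every other direction in his survey. He did not study the sequence that it generates.

Under the assumptions stated below, and for any fixed step length $\lambda\in(0,1]$, we reach the following conclusions:

- From every interior point, the sequence converges to an optimal solution. The limit is the analytic center of a face of the optimal set. Degenerate problems and the full step $\lambda=1$ are included (Theorem 3.4).

- From almost every interior point, the limit is a vertex. Every optimal vertex attracts a nonempty open set of starting points (Theorem 4.2).

- If $\lambda$ is small enough, depending on the problem and on $x^0$, the limit is an optimal solution of least weighted norm $\sum_i x_i/x_i^0$. For all $\lambda\le 1/(5n)$ we bound the ratio between its norm and the least one (Theorem 5.2).

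**The problem:** We consider
$$\text{minimize } c'x \quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1}$$
with $x\in\mathbb R^n$ and optimal value $\hat v$. The set $S=\{x>0\mid Ax=b\}$ is assumed nonempty and bounded. The only other assumption is:

**(H)** At least three variables vanish at every optimal solution.

Here the same three variables must vanish throughout the optimal set. This holds whenever that set has codimension at least three in the feasible set. It can always be arranged by appending variables $u\ge0$ with $u_1+\dots+u_4=1$ and cost $u_1+u_2+u_3$. It implies that the cost is not constant on $S$.

The *support* of a face is the set $I$ of variables that do not vanish identically on it. Its *analytic center* minimizes $-\sum_{i\in I}\log x_i$ on the face. A vertex is its own center.

**The cone:** As in [7], let $Q$ be the span of $S$, let $C=\{x\in Q\mid x>0\}$, and let $a$ satisfy $a'x=1$ on $S$. Since $S$ is bounded, $a'x>0$ on $\bar C\setminus\{0\}$. The conical projection and the conic function are
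$$K(x)=\frac{x}{a'x},\qquad f(x)=\frac{c'x}{a'x}.$$
We write $e$ for a vector of ones, $X=\mathrm{diag}(x)$, and $P_x$ for the orthogonal projection onto $X^{-1}Q$. The subspace of vectors in $Q$ supported in an index set $I$ is denoted by $Q_I$.

**Earlier work:** Güler and Ye [8] showed that the limit points of a broad class of interior methods lie in the relative interior of the optimal set. The same holds for affine scaling trajectories [1], and for affine scaling with steps of at most two thirds of the way to the boundary [18]. A vertex is usually obtained by a separate procedure [10] or by perturbing the cost [6, 11]. The conic direction needs neither.

Exact minimization of a fractional objective over a ball also appears in Padberg [12]. Renegar and Sondjaja [14] review methods based on ellipsoidal cones and give a polynomial algorithm using circumscribed cones, whereas the cones here are inscribed. Tsuchiya [17] studied the asymptotics, under degeneracy, of the Iri–Imai method, another direction in Gonzaga's family, which uses the optimal value. We know of no earlier description of the limit of the conic method.

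Our proofs borrow three ideas:

- bounds on weighted projections, used for affine scaling in [5, 15];
- Tsuchiya's local potential function [16, 18];
- the reciprocal coordinates of Bayer and Lagarias [2].

The measure zero argument follows the pattern used for saddle points in [9, 13].

Section 2 collects the tools. Section 3 proves convergence, Section 4 shows that the limit is almost always a vertex, and Section 5 identifies the limit for short steps.

## 2 The tools

### 2.1 The trust region

At $x\in C$, the trust region problem of [7] is
$$v=v(x)=\min\{f(X(e+h))\mid h\in X^{-1}Q,\ \|h\|\le1\}. \tag{2}$$

**Lemma 2.1** *Let $g=P_xX(c-va)$. Problem (2) has the unique solution $h=-g/\|g\|$, and*
$$\|h\|=1,\qquad e'h=-1,\qquad \|g\|=(f(x)-v)\,a'x>0,$$
$$h'X^{-1}z=\frac{va'z-c'z}{\|g\|}\quad\text{for } z\in Q. \tag{3}$$
*Moreover $e+h>0$, and $h$ is an analytic function of $x\in C$.*

**Proof:** The trust region lies in $\bar C\setminus\{0\}$, so the minimum exists. Since the cost is not constant, $g\neq0$. On the ball we have $g'(e+h)\ge0$, with equality exactly at the minimizers. Hence $h=-g/\|g\|$ and $g'e=\|g\|$, which gives the displayed relations.

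If $h_i=-1$, all other components of $h$ vanish. Then (3) gives $c'z\ge v$ on $\bar S$. So $K(X(e+h))$ is an optimal solution with only one zero component, contrary to (H).

Finally, $v$ is a continuous root of $c'x-va'x-\|P_xX(c-va)\|=0$. The derivative of this expression in $v$ is $-a'X(e+h)<0$, so the implicit function theorem gives analyticity. ∎

**Algorithm 2.2** *Conic method: given $x^0\in S$ and $\lambda\in(0,1]$.*

For $k=0,1,\dots$

1. Solve (2) at $x^k$, obtaining $h^k$ and $v_k$.
2. Set $x^{k+1}=T(x^k):=x^k+\lambda X_kh^k$.

The feasible iterates are $\bar x^k=K(x^k)$, with costs $f_k=f(x^k)$. The point $\bar x^{k+1}$ lies along Gonzaga's direction from $\bar x^k$, and $\lambda=1$ moves to the trust region minimizer.

Since $T$ is homogeneous of degree one, projecting after each step would give the same $\bar x^k$. We keep the unprojected sequence because its growth is what selects the limit.

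### 2.2 Weighted projections

Call a point $z$ of an affine subspace $V$ *basic* if no other point of $V$ has its support contained in that of $z$. There are finitely many basic points. We use the following known fact [3, 5].

**Lemma 2.3** *For every positive diagonal $X$, the minimizer of $\|X^{-1}z\|$ over $V$ is a convex combination of the basic points of $V$.*

**Normalized cost:** Given a number $v_*$, let $\Delta$ be the least nonzero value of $|c'x-v_*|$ over the basic solutions of $Ax=b$, feasible or not. To *normalize at $v_*$* is to replace $c$ by $(c-v_*a)/\Delta$. This does not change $T$, and neither does adding to $c$ a vector of $Q^\perp$.

At a point where $0\le v<f$, define
$$p=\frac{P_xXa}{a'x},\qquad r=\frac{P_xXc}{c'x},\qquad \kappa=\frac{v}{f-v}.$$
Then
$$h=\kappa p-(1+\kappa)r, \tag{4}$$
$$p'X^{-1}z=\frac{a'z}{a'x},\qquad r'X^{-1}z=\frac{c'z}{c'x}\qquad\text{for } z\in Q. \tag{5}$$
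In particular $e'p=e'r=1$, so $\|p\|^2,\|r\|^2\ge1/n$. Also $\|p\|<1$, because $a'z$ is positive on the trust region.

One step multiplies $a'x$ by $1+\lambda p'h$ and $c'x$ by $1+\lambda r'h$. Taking the inner product of (4) with $h$ gives
$$(p-r)'h=\frac{1+p'h}{1+\kappa}. \tag{6}$$

**Lemma 2.4** *Let the cost be normalized at some value, and suppose that $0\le v<f\le1/4$ at $x$. Then, with constants independent of $x$:*

*(i) $\kappa\le\sqrt n$, $\ \kappa^2\|p\|^2\le1-\frac1{2n}$, and $\|r\|^2\le2$;*

*(ii) $p_i=O(x_i/a'x)$, $\ r_i=O(c'x/x_i)$, and $|p'r|\le2f$;*

*(iii) $r'h\le-\frac1n$, $\ p'h\ge\frac\kappa n-2f$, and $\log(1+\lambda p'h)\ge\lambda\left(\frac{\kappa}{2n}-4f\right)$.*

**Proof:** The $j$th column of $I-XP_xX^{-1}$ minimizes $\|X^{-1}z\|$ over the translate of $Q$ by the $j$th unit vector. By Lemma 2.3 this matrix is bounded. Since $P_x$ is symmetric, $(P_x)_{ij}=O(x_i/x_j)$, which gives the bound on $p_i$.

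The minimizer of $\|X^{-1}z\|$ over $\{z\in Q\mid c'z=1\}$ is
$$\tilde z=\frac{Xr}{\|r\|^2\,c'x}.$$
If $z$ is a basic point of this set and $a'z\ne0$, then $z/a'z$ is a basic solution of $Ax=b$ with nonzero cost $1/a'z$. So $|a'z|\le1$ by the normalization. Lemma 2.3 shows that $\tilde z$ is bounded and that $|a'\tilde z|\le1$. In other words,
$$r_i=O(\|r\|^2c'x/x_i),\qquad |p'r|\le f\|r\|^2 .$$

Squaring (4) now gives
$$1\ge\kappa^2\|p\|^2+\tfrac12(1+\kappa)^2\|r\|^2,$$
and (i) and (ii) follow. The first two bounds in (iii) follow by multiplying (4) by $r$ and by $p$. For the last one, use $\log(1+s)\ge s/2$ on $[0,1]$ and $\log(1+s)\ge2s$ on $[-\frac12,0]$, with $s=\lambda(\kappa/n-2f)$. ∎

### 2.3 An inequality for long steps

The next lemma allows steps up to the boundary of the trust region. The product bound in its proof is familiar from the analysis of Karmarkar's step [4].

**Lemma 2.5** *Let $m\ge3$ and $d\in\mathbb R^m$, with $\|d\|\le1$ and $e'd>\|d\|^2$. Put $\mu=e'd/m$. Then $d<e$ and*
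$$m\log\Big(1-\frac{\|d\|^2}{e'd}\Big)-\sum_i\log(1-d_i)\le-\frac1{20}\|d-\mu e\|^2 .$$

**Proof:** We have $0<\mu<1$. Set
$$z=\frac{e-d}{1-\mu},\qquad \tau^2=\frac{m-1}{m}\|z-e\|^2,\qquad w=\frac{m\mu-1}{1-\mu},$$
with $\tau\ge0$. Direct computation gives
$$m(1-\tau^2)=w^2+\frac{(m-1)(1-\|d\|^2)}{(1-\mu)^2},\qquad 1-\frac{\|d\|^2}{e'd}=(1-\mu)\Big(1-\frac{\tau^2}{1+w}\Big).$$
The first expression is positive, since it could vanish only if $e'd=\|d\|=1$. Let $u=\sqrt{1-\tau^2}\in(0,1]$. Then $0<1+w\le1+\sqrt m\,u$, and so
$$1-\frac{\tau^2}{1+w}\le\frac{u(\sqrt m+u)}{1+\sqrt m\,u}\le u^{2/(1+\sqrt m)}.$$
For the last inequality, note that both sides equal 1 at $u=1$. The derivative of the logarithm of the middle term with respect to $\log u$ is
$$1-\frac{(m-1)u}{(\sqrt m+u)(1+\sqrt m\,u)}\ge\frac2{1+\sqrt m}.$$

Since $e'z=m$, every $z_i$ is at least $1-\tau>0$, so $d<e$. The case $\tau=0$ is immediate, so assume $\tau>0$. Take the quadratic that agrees with $\log$ at $1-\tau$, and to first order at $1+\tau/(m-1)$. It lies below $\log$ on $[1-\tau,\infty)$, because $\log'''>0$.

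The vector with one entry $1-\tau$ and $m-1$ entries $1+\tau/(m-1)$ has the same sum and the same sum of squares as $z$. Summing the quadratic over both vectors gives
$$\prod_i z_i\ge(1-\tau)\Big(1+\frac\tau{m-1}\Big)^{m-1}\ge u^2 .$$

The expression in the lemma is therefore at most
$$\Big(\frac m{1+\sqrt m}-1\Big)\log u^2\le-0.09\,\tau^2 .$$
Since $\tau^2\ge\frac23\|d-\mu e\|^2$, the lemma follows. ∎

## 3 Convergence from every interior point

Fix $\lambda\in(0,1]$ and $x^0\in S$. Constants in this section may depend on both. A sequence is called *negligible* if it is $O(\rho^k)$ for some $\rho<1$. We often omit the index $k$.

### 3.1 Three groups of variables

**Lemma 3.1** *The sequences $f_k$ and $v_k$ are nonincreasing and have a common limit.*

**Proof:** Let $w^k=X_k(e+h^k)$. Then $x^{k+1}=(1-\lambda)x^k+\lambda w^k$, so
$$\bar x^{k+1}=(1-\theta_k)\bar x^k+\theta_kK(w^k),\qquad \theta_k=\frac{\lambda\,a'w^k}{a'x^{k+1}}\in(0,1].$$
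Hence $f_k-f_{k+1}=\theta_k(f_k-v_k)>0$. The point $w^k$ lies in the next trust region, because
$$\left|\frac{(1-\lambda)h_i}{1+\lambda h_i}\right|\le|h_i| .$$
So $v_{k+1}\le v_k$.

If the limits differ, then $\sum\theta_k<\infty$. This forces $\lambda<1$ and hence $\theta_k<1$. Since $\bar x^{k+1}\ge(1-\theta_k)\bar x^k$, the points $\bar x^k$ stay in a compact subset of $S$. But $\theta_k$ is a positive continuous function of $\bar x^k$, so it cannot tend to zero. ∎

Normalize the cost at the common limit. Then $0\le v_k<f_k\to0$, and Lemma 2.4 applies for large $k$.

**Lemma 3.2** *The sequences $c'x^k$ and $f_k$ are negligible. The indices split into three sets $N,J,I$, on which $x^k_i$ tends respectively to zero, to a positive number, and to infinity. For $i\in N$ we have $x_i^k=O(c'x^k)$.*

**Proof:** By Lemma 2.4(iii), for large $k$,
$$c'x^{k+1}\le(1-\lambda/n)\,c'x^k,\qquad f_{k+1}\le(1-\lambda/n)\exp(4\lambda f_k)\,f_k .$$
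So both sequences are negligible.

The same lemma then gives $1/a'x^k=O(\exp(-s_k))$, where $s_k=\frac\lambda{2n}\sum_{l<k}\kappa_l$. Put $\gamma_k=\kappa_k/a'x^k$. The increments of $s_k$ are bounded, so comparison with $\int\exp(-s)\,ds$ shows that $\sum\gamma_k<\infty$.

By (4) and Lemma 2.4(ii),
$$|x_i^{k+1}-x_i^k|=O\big(c'x^k+\gamma_k(x_i^k)^2\big). \tag{7}$$
If $x_i^k\ge1$ and $k$ is large, then $h_i=\kappa p_i+O(c'x)$ is bounded away from $-1$ by Lemma 2.4(i). In that case $y_i=1/x_i$ satisfies
$$|y_i^{k+1}-y_i^k|=O\big(\gamma_k+c'x^k(y_i^k)^2\big). \tag{8}$$
The function $\arctan x_i$ is 1-Lipschitz both in $x_i$ and in $y_i$. By (7) and (8) its increments are summable, so $x_i^k$ converges in $[0,\infty]$.

For $i\in N$, let $M_k=\sup_{l\ge k}x_i^l$, which tends to zero. Summing (7) over a tail gives $M_k=O(c'x^k+M_k^2)$. Hence $M_k=O(c'x^k)$. ∎

Write $B=I\cup J$ and $m=|N|$. We record three consequences.

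- The vectors $r_B$ and $p_N$ and the number $p'r$ are negligible, by Lemma 2.4(ii).
- For $z\in Q_B$, (5) gives $c'z=(c'x^k)\,r'X_k^{-1}z\to0$. Thus $c$ vanishes on $Q_B$. It follows that $N\ne\emptyset$, and we may take $c_B=0$.
- The restriction map $Q\to\mathbb R^N$ has a linear right inverse on its image. So there are $z^k\in Q_B$ with $z^k-x^k=O(c'x^k)$. For large $k$ they are positive on $B$.

### 3.2 The vanishing variables

**Lemma 3.3** *The common limit in Lemma 3.1 is the optimal value, and $N$ is the set of variables that vanish on the whole optimal set. Moreover $r_N\to e/m$, and $x_N^k/c'x^k$ converges to the analytic center $\zeta_N^*$ of*
$$Z=\{z_N\mid z\in Q,\ c'z=1,\ z_N\ge0\}.$$

**Proof:** (i) *We have $m\ge3$.* Suppose that $m\le2$. If the image of $Q$ in $\mathbb R^N$ is a line, then $c'z$ is a positive multiple of $e'z_N$ on $Q$.

Otherwise the image is all of $\mathbb R^N$. For $i\in N$, apply (5) to a fixed $z\in Q$ whose restriction to $N$ is the $i$th unit vector. This gives $r_i=c_ix_i/c'x+o(1)$. If $c_i\le0$, then $\liminf h_i\ge0$ by (4), which is impossible because $x_i^k$ is negligible.

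In both cases we may therefore take $c_N>0$. In view of the points $z^k$, the optimal value is zero and $N$ is exactly the set of variables vanishing on the optimal set. This contradicts (H).

(ii) *A local potential decreases.* By Lemma 3.2 the sequence
$$\phi_k=m\log c'x^k-\sum_{i\in N}\log x_i^k$$
is bounded below. With $d=-\lambda h_N$ and $\mu=e'd/m$,
$$\phi_{k+1}-\phi_k=m\log(1+\lambda r'h)-\sum_{i\in N}\log(1-d_i).$$
We claim that
$$\phi_{k+1}-\phi_k\le-\tfrac1{20}\|d-\mu e\|^2+\text{negligible}. \tag{9}$$
Since $\|d-\mu e\|\le1$, this holds at any step that decreases $\phi$ by at least 1. We first show that all other late steps keep the arguments of the logarithms away from zero.

Let $\rho=\min_{i\in N}(1-d_i)$. If $\lambda<1$, then $\rho\ge1-\lambda$. Suppose that $\lambda=1$. Equation (3) gives $h'X^{-1}z^k=\kappa\,a'z^k/a'x$. Here $a'z^k/a'x\to1$, and $X^{-1}z^k$ vanishes on $N$ and tends to $e$ on $B$. So $\kappa\le2\sqrt n\,\|h_B\|$ for large $k$.

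The components of $h$ other than the one defining $\rho$ have joint norm at most $\sqrt{2\rho}$. By (6),
$$1+r'h=\frac{\kappa(1+p'h)}{1+\kappa}\le2\kappa\le4\sqrt{2n\rho}.$$
For small $\rho$ it follows that $\phi_{k+1}-\phi_k\le(\frac m2-1)\log\rho+O(1)$.

Thus, for any $\lambda$, there is $\rho_0>0$ such that each late step either decreases $\phi$ by at least 1 or has $\rho\ge\rho_0$. If $\rho\ge\rho_0$ and $1+\lambda r'h<\rho_0/2$, the decrease is again at least 1.

In the remaining steps, all arguments of the logarithms are at least $\rho_0/2$. Up to negligible terms,
$$d=\lambda(1+\kappa)r_N,\qquad e'r_N=1,\qquad -\lambda r'h=\lambda(1+\kappa)\|r_N\|^2=\frac{\|d\|^2}{e'd}.$$
Lemma 2.5 now gives (9). Summing (9), we obtain $d-\mu e\to0$, and hence $r_N\to e/m$.

(iii) *Optimality.* For fixed $z\in Q$, (5) reads
$$c'z=\sum_{i\in N}\frac{c'x^k}{x_i^k}\,r_iz_i+o(1). \tag{10}$$
For large $k$ the coefficients of the $z_i$ are positive and bounded away from zero. So a feasible point has nonnegative cost, and zero cost only if $z_N=0$. Together with the points $z^k$, this proves the first sentence of the lemma.

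Taking $z=x^0$ shows that the coefficients are also bounded above. Any accumulation point $\zeta$ of $x_N^k/c'x^k$ is therefore a positive point of $Z$ satisfying
$$m\,c'z=\sum_{i\in N}z_i/\zeta_i\qquad\text{for all } z\in Q.$$
This shows that $Z$ is bounded and that $\zeta$ is its analytic center. ∎

### 3.3 The growing variables

**Theorem 3.4** *Assume that $S$ is nonempty and bounded and that (H) holds. For every $\lambda\in(0,1]$ and $x^0\in S$, the sequence $\bar x^k$ converges to the analytic center of a face of the optimal set. The support of this face is $I$.*

**Proof:** By (4), $1\le\kappa+(1+\kappa)\|r\|$. Since $\|r\|\to1/\sqrt m<1$, we have $\liminf\kappa_k>0$. By Lemma 2.4(iii), $a'x^k$ eventually grows by at least a fixed factor greater than 1 at each step. Hence $I\neq\emptyset$, and $\bar x_j^k$ and $p_j$ are negligible for $j\notin I$.

For $i\in I$, sum (8) over a tail, as was done with (7). This gives $y_i^k=O(1/a'x^k)$, so $\bar x_i^k$ is bounded away from zero. The sequence
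$$\Phi_k=-\sum_{i\in I}\log\bar x_i^k$$
is therefore bounded.

Up to negligible terms, $h_I=\kappa p_I$, $\ e'p_I=1$, and $p'h=\kappa\|p_I\|^2$. By concavity of the logarithm,
$$\Phi_{k+1}-\Phi_k\ge|I|\log\frac{1+\lambda p'h}{1+\lambda e'h_I/|I|}
=|I|\log\Big(1+\frac{\lambda\kappa\,\|p_I-e/|I|\,\|^2}{1+\lambda\kappa/|I|}\Big)+\text{negligible}.$$
Summing shows that $p_I\to e/|I|$.

Any accumulation point $\xi$ of $\bar x^k$ is feasible and has support $I\subset B$, so it is optimal. By (5) it satisfies $|I|\,a'z=\sum_{i\in I}z_i/\xi_i$ for all $z\in Q_I$. This is the optimality condition for the analytic center of the face with support $I$. That center is unique, so the sequence converges. ∎

In the notation of [7], the coefficient of $e_p$ in the conical projection of $h$ is $-p'h$. The proof shows that this coefficient eventually stays below a negative constant. The method then moves *away* from the centers of faces, which is the reason for the next result.

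## 4 Convergence to a vertex

Keep the cost normalized at $\hat v$, with $c_B=0$. By Lemma 3.3, $N$, $B$ and $\zeta_N^*$ depend only on the problem.

### 4.1 Coordinates near a limit

Let $F$ be any nonempty face of the optimal set, with support $I$ and analytic center $\xi^*$. Put $J=B\setminus I$, and choose subspaces with
$$Q_B=Q_I\oplus V,\qquad Q=Q_B\oplus W.$$
Restriction to $J$ is injective on $V$, and restriction to $N$ is injective on $W$. Let $\zeta^*\in W$ extend $\zeta_N^*$. We use coordinates $(\delta,\varepsilon,\xi,\eta,\zeta)$ defined by
$$x=\xi/\delta+\eta+\varepsilon\zeta,\qquad \xi\in Q_I,\ a'\xi=1,\qquad \eta\in V,\qquad \zeta\in W,\ c'\zeta=1 .$$
By Section 3, if $\bar x^k\to\xi^*$, then the coordinates of $x^k$ converge to a point of
$$E_F=\{(0,0,\xi^*,\eta,\zeta^*)\mid \eta_J>0\}.$$
This set is nonempty, because some optimal solution is positive on $B$.

**Lemma 4.1** *In these coordinates $T$ extends analytically to a neighborhood of $E_F$ and fixes every point of $E_F$. Let $\kappa>0$ solve*
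$$\frac{\kappa^2}{|I|}+\frac{(1+\kappa)^2}{m}=1, \tag{11}$$
*and put $\sigma=\lambda\kappa/|I|$ and $\beta=\lambda(1+\kappa)/m$. At points of $E_F$ the Jacobian is block triangular. Its diagonal blocks are the following multiples of the identity:*

| $\delta$ | $\varepsilon$ | $\xi$ | $\eta$ | $\zeta$ |
|---|---|---|---|---|
| $\dfrac1{1+\sigma}$ | $1-\beta$ | $1+\dfrac{\sigma}{1+\sigma}$ | $1$ | $\dfrac{1-2\beta}{1-\beta}$ |

**Proof:** Consider the linear map on $Q_I\times V\times W$ given by
$$G(z^1,z^2,z^3)=X^{-1}(z^1/\delta+z^2+\varepsilon z^3).$$
Its components on $I$, $J$ and $N$ are respectively
$$\frac{z_i^1+\delta z_i^2+\delta\varepsilon z_i^3}{\xi_i+\delta\eta_i+\delta\varepsilon\zeta_i},\qquad
\frac{z_i^2+\varepsilon z_i^3}{\eta_i+\varepsilon\zeta_i},\qquad \frac{z_i^3}{\zeta_i}.$$
So $G$ is analytic and injective near $E_F$. The projection $P_x$ onto its range is then analytic, and it is block diagonal when $\delta=\varepsilon=0$.

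The vectors $Xa/a'x$ and $Xc/c'x$ are analytic as well. When $\delta=\varepsilon=0$ they are supported on $I$ and on $N$ respectively. The same is therefore true of $p$ and $r$.

On $\delta=\varepsilon=0$, let $\nu(\xi)$ be the Newton step for $-\sum_I\log\xi_i$ on $\{\xi\in Q_I\mid a'\xi=1\}$. Let $\tilde\nu(\zeta)$ be the Newton step for $-\sum_N\log\zeta_i$ on $\{\zeta\in W\mid c'\zeta=1\}$. After scaling, each is the projection of $e$ onto the feasible directions. Thus
$$\frac{\nu_i}{\xi_i}=1-\frac{p_i}{\|p\|^2}\quad(i\in I),\qquad \frac{\tilde\nu_i}{\zeta_i}=1-\frac{r_i}{\|r\|^2}\quad(i\in N). \tag{12}$$
On $E_F$ both steps vanish, so $p_I=e/|I|$ and $r_N=e/m$.

Near $E_F$ we therefore have $\|r\|<1$ and $p\ne r$. The quadratic equation $\|\kappa p-(1+\kappa)r\|^2=1$ has exactly one nonnegative root, which is simple. Hence $\kappa$ and $h$ extend analytically, and (11) holds on $E_F$.

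Write $h=G(\dot\xi,\dot\eta,\dot\zeta)$. The map $T$ becomes
$$\delta^+=\frac{\delta}{1+\lambda a'\dot\xi},\qquad \xi^+=\frac{\xi+\lambda\dot\xi}{1+\lambda a'\dot\xi},\qquad \eta^+=\eta+\lambda\dot\eta,$$
$$\varepsilon^+=\varepsilon(1+\lambda c'\dot\zeta),\qquad \zeta^+=\frac{\zeta+\lambda\dot\zeta}{1+\lambda c'\dot\zeta}.$$
On $\delta=\varepsilon=0$, put $\sigma=\lambda\kappa\|p\|^2$ and $\beta=\lambda(1+\kappa)\|r\|^2$. By (4) and (12),
$$\lambda\dot\xi=\sigma(\xi-\nu),\qquad \dot\eta=0,\qquad \lambda\dot\zeta=-\beta(\zeta-\tilde\nu).$$
The denominators are $1+\sigma$ and $1-\beta$. They are positive near $E_F$, since (11) gives $\beta<1/\sqrt m$. We obtain
$$\xi^+=\xi-\frac\sigma{1+\sigma}\,\nu(\xi),\qquad \eta^+=\eta,\qquad \zeta^+=\zeta+\frac\beta{1-\beta}\,\tilde\nu(\zeta).$$

At the minimizer, a Newton step vanishes and its derivative is minus the identity. This gives the last three blocks. On $E_F$, the rows of the Jacobian for $\delta^+$ and $\varepsilon^+$ have only their diagonal entries, which gives the first two. ∎

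### 4.2 The attracting faces

**Theorem 4.2** *Assume that $S$ is nonempty and bounded and that (H) holds, and fix $\lambda\in(0,1]$. For Lebesgue almost every $x^0\in S$, the sequence $\bar x^k$ converges to an optimal vertex. Every optimal vertex is the limit for a nonempty relatively open set of starting points.*

**Proof:** Let $F$ be a face of the optimal set with $\dim F\ge1$. We show that its center attracts only a null set.

(i) *Orbits that stay near $E_F$.* Let $D$ be the Jacobian at a point of $E_F$. The block for $\xi$ has size $\dim F$ and an eigenvalue greater than 1. All other eigenvalues have modulus at most 1, since $0<\beta<2/3$.

Split the space into the two corresponding invariant subspaces. Choose norms so that $D$ expands the first by at least $\mu_1$ and the second by at most $\mu_2$, where $\mu_1>\mu_2>1$. Use the maximum of the two norms, and take an open ball about the point on which $T-D$ has Lipschitz constant less than $(\mu_1-\mu_2)/2$.

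Suppose that two orbits stay in this ball, and that the first component of their difference is initially larger than the second. This inequality persists, and the first component grows geometrically, which is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph over a subset of the second subspace. They form a null set.

Countably many such balls cover $E_F$. Hence there is a null set in $C$ that is entered by every orbit with $\bar x^k\to\xi^*$.

(ii) *Preimages of null sets are null.* The map $T$ is analytic on the connected set $C$. It suffices to show that its Jacobian determinant is not identically zero, for then $T$ is a local diffeomorphism outside a null set.

If $\lambda<1$, the maps $x\mapsto x+sXh$, $0\le s\le\lambda$, take values between $(1-\lambda)x$ and $2x$. They form a proper homotopy on $C$ from the identity to $T$. So $T$ has degree one and is onto, and Sard's theorem gives the claim.

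If $\lambda=1$, use Lemma 4.1. The Jacobian on $E_F$ is nonsingular unless $\beta=1/2$. Since $\beta<1/\sqrt m$, this would require $m=3$ and $\kappa=1/2$. Then (11) would give $|I|=1$, contrary to $\dim F\ge1$. So the Jacobian is nonsingular at nearby points with $\delta,\varepsilon>0$, and these belong to $C$.

By (i) and (ii), the starting points in $C$ that lead to $\xi^*$ form a null set. This set is a cone, so its intersection with $S$ is null in $S$. There are finitely many faces, and Theorem 3.4 gives the first assertion.

(iii) *Vertices attract.* If $F$ is a vertex, there is no coordinate $\xi$. Put $w=(\delta,\varepsilon,\zeta-\zeta^*)$. Points with $w=0$ are fixed, and at such points the derivative of $w^+$ in $w$ has spectral radius less than 1.

Near a given point of $E_F$, in a suitable norm, we therefore have $\|w^+\|\le\rho\|w\|$ with $\rho<1$, and $\eta^+-\eta=O(\|w\|)$. All sufficiently close orbits with $\delta,\varepsilon>0$ remain close and have $w\to0$. Their conical projections converge to the vertex. ∎

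**Two examples:** On the unit simplex, $h_i$ is proportional to $(v-c_i)x_i$.

With $c=(0,0,1,1,1)$, the optimal set is an edge, and the larger of $x_1$ and $x_2$ grows faster. The limit is the corresponding vertex, unless $x_1^0=x_2^0$, when it is the midpoint. So the null set cannot be omitted.

With $c=(0,0,1)$, we have $h=(0,0,-1)$, and the ratio $x_1/x_2$ never changes. So (H) cannot simply be dropped.

## 5 The limit for short steps

Let
$$\ell(x)=\sum_i \frac{x_i}{x_i^0},$$
and let $\ell^*$ be the minimum of $\ell$ over the optimal set. With $\Delta$ defined as in Section 2.2 for $v_*=\hat v$, put
$$U=\max\Big\{\max_{x\in\bar S}\ell(x),\ \frac{c'x^0-\hat v}{\Delta}\Big\}\ge n .$$
For rational data, $\log U$ is polynomially bounded in the encoding length of $A,b,c,x^0$.

The algorithm commutes with diagonal scaling, so in the proofs we take $x^0=e$. We normalize the cost at $\hat v$ and write $t=\lambda k$. All constants in this section are absolute.

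Set $y_i^k=1/x_i^k$, and define
$$q=1+\frac{\lambda^2}{1-\lambda},\qquad \alpha_k=\frac{\lambda}{\|g^k\|},\qquad \tau_k=\sum_{l<k}\alpha_l,\qquad \omega_k=\sum_{l<k}\alpha_lv_l=\sum_{l<k}\frac{\lambda\kappa_l}{a'x^l}.$$

**Lemma 5.1** *If $\lambda\le1/(5n)$, then for all $k$,*
$$\frac1{a'x^k}+\omega_k\le q^k\ell^*, \tag{13}$$
$$\ell(\bar x^k)+\tau_kf_k\le\frac n{a'x^k}+\omega_k, \tag{14}$$
$$f_k\le2U^2\exp\Big(-\frac t{2n}\Big). \tag{15}$$

**Proof:** Combine (3) with the identity $1/(1+s)=1-s+s^2/(1+s)$. For every $z\in\bar C$ this gives
$$0\le z'y^{l+1}-z'y^l-\alpha_l(c'z-v_la'z)\le(q-1)\,z'y^l. \tag{16}$$

Let $z$ be an optimal solution with $\ell(z)=\ell^*$. The right inequality gives $z'y^k+\omega_k\le q^k\ell^*$ by induction. By (5) and $\|p\|<1$, we also have $1/a'x^k\le z'y^k$. This proves (13).

Summing the left inequality over $l<k$ with $z=x^k$, and dividing by $a'x^k$, proves (14).

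With $z=e$, the right inequality gives $e'y^k\le q^k(n+\tau_kf_0)$. Since $e'h=-1$, we have $\prod_ix_i^k\le\exp(-t)$, and hence $e'y^k\ge n\exp(t/n)$. By (13) and (14), $\tau_kf_k\le nq^kU$. Therefore
$$n\exp(t/n)\,f_k\le q^k(nf_0+f_0\tau_kf_k)\le2nq^{2k}U^2 .$$
Finally $q\le1+\lambda/(4n)$, which gives (15). ∎

**Theorem 5.2** *Assume that $S$ is nonempty and bounded and that (H) holds. There is an absolute constant $M$ such that, for every $x^0\in S$ and $0<\lambda\le1/(5n)$,*
$$\ell(\bar x^k)\le\Big(\frac U\lambda\Big)^{Mn\lambda}\ell^*\qquad\text{whenever}\quad k\ge\frac{Mn}{\lambda}\log\frac U\lambda .$$
*The limit satisfies the same bound. For all sufficiently small $\lambda$, depending on the problem and on $x^0$, the limit minimizes $\ell$ over the optimal set exactly.*

**Proof:** By (13) and (14), it is enough to show that $a'x^k$ becomes large while $q^k$ is still close to 1.

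Let $k_0$ be the first index with $t_0=\lambda k_0\ge2n\log(8nU^2)$. By (15),
$$f_{k_0}\le\tfrac14,\qquad \lambda\sum_{l\ge k_0}f_l\le\tfrac34 .$$
For $k\ge k_0$, put $L_k=\log a'x^k$ and $\Sigma_k=\lambda\sum_{k_0\le l<k}\kappa_l$. Lemma 2.4(iii) gives
$$\Sigma_k\le2n(L_k-L_{k_0}+3). \tag{17}$$

By (6) and the bound $p'h\ge-2f$, for $l\ge k_0$,
$$1-\frac{f_{l+1}}{f_l}=\frac{\lambda(1+p'h)}{(1+\kappa_l)(1+\lambda p'h)}\ge\lambda(1-\kappa_l-2f_l).$$
Summing, we obtain
$$-\log f_k\ge t-t_0-\Sigma_k-2. \tag{18}$$

Every component of $\bar x^k$ is at most $U$. Write $\bar x^k$ as a convex combination of vertices. The nonoptimal ones have cost at least 1, so their total weight is at most $f_k$. By (H), three components of $\bar x^k$ are then at most $Uf_k$.

On the other hand, $\sum_i\log(1+\lambda h_i)\ge-\lambda-\lambda^2\ge-2\lambda$ at every step. Hence
$$-2t\le\sum_i\log x_i^k\le nL_k+n\log U+3\log f_k. \tag{19}$$

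Substitute (17) and (18) into (19). By (13), $L_{k_0}\ge-\log U-t_0/(4n)$. The result is $7nL_k\ge t-O(n\log U)$, that is,
$$\frac1{a'x^k}\le U^{O(1)}\exp\Big(-\frac t{7n}\Big).$$

For $k\ge k_1\ge k_0$, the relations (13), (14) and $\kappa_l\le\sqrt n$ now give
$$\ell(\bar x^k)\le\omega_{k_1}+\frac n{a'x^k}+\sum_{l\ge k_1}\frac{\lambda\sqrt n}{a'x^l}
\le q^{k_1}\ell^*+U^{O(1)}\exp\Big(-\frac{\lambda k_1}{7n}\Big).$$
Choose $k_1$ with $\lambda k_1=O(n\log(U/\lambda))$ so that the last term is at most $\lambda$. We have $q^{k_1}\le\exp(2\lambda^2k_1)$, and $\ell^*\ge1$ by (13) at $k=0$. The stated bound follows.

The factor $(U/\lambda)^{Mn\lambda}$ tends to 1 as $\lambda\to0$. By Theorem 3.4, the limit is one of finitely many centers of optimal faces. For small $\lambda$, the bound excludes every center with $\ell>\ell^*$. ∎

## 6 Conclusions

The conic direction lies in the same plane as the affine scaling and barrier directions, but it behaves differently on a problem with many optimal solutions. On bounded problems satisfying (H), its centering coefficient eventually becomes negative. The centers of optimal faces of positive dimension then repel, and only the vertices attract sets of positive measure. With short steps the starting point acts as a second objective, with cost coefficients $1/x_i^0$.

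Two questions remain open here. We have no polynomial bound on the number of iterations needed to recognize the limiting vertex: Theorem 5.2 bounds only the time needed to approach the least weighted norm. We have also not treated the case in which exactly two variables vanish on the optimal set, except by appending variables.

## References

[1] I. Adler and R. D. C. Monteiro. Limiting behavior of the affine scaling continuous trajectories for linear programming problems. *Mathematical Programming*, 50:29–51, 1991.

[2] D. A. Bayer and J. C. Lagarias. The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories. *Transactions of the AMS*, 314:527–581, 1989.

[3] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

[4] C. E. Blair. The iterative step in the linear programming algorithm of N. Karmarkar. *Algorithmica*, 1:537–539, 1986.

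[5] I. I. Dikin. On the convergence of an iterative process (in Russian). *Upravlyaemye Sistemy*, 12:54–60, 1974.

[6] D. Ge, C. Wang, Z. Xiong, and Y. Ye. *From an Interior Point to a Corner Point: Smart Crossover.* arXiv:2102.09420, 2021.

[7] C. C. Gonzaga. *Search Directions for Interior Linear Programming Methods.* Memorandum UCB/ERL M87/44, University of California, Berkeley, 1987.

[8] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Mathematical Programming*, 60:215–228, 1993.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *Proc. COLT*, 2016.

[10] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA Journal on Computing*, 3:63–65, 1991.

[11] S. Mehrotra. On finding a vertex solution using interior point methods. *Linear Algebra and its Applications*, 152:233–253, 1991.

[12] M. Padberg. *Solution of a Nonlinear Programming Problem Arising in the Projective Method for Linear Programming.* Manuscript, New York University, 1985.

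[13] I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In *Proc. ITCS*, 2017.

[14] J. Renegar and M. Sondjaja. *A Polynomial-Time Affine-Scaling Method for Semidefinite and Hyperbolic Programming.* arXiv:1410.6734, 2014.

[15] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Mathematical Programming*, 56:301–319, 1992.

[16] T. Tsuchiya. Global convergence of the affine scaling methods for degenerate linear programming problems. *Mathematical Programming*, 52:377–404, 1991.

[17] T. Tsuchiya. Quadratic convergence of the Iri–Imai algorithm for degenerate linear programming problems. *Journal of Optimization Theory and Applications*, 87:703–726, 1995.

[18] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.
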